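# Generalized Benders Decomposition with a Positive Relaxation Gap: Tight Bounds on the Number of Cuts under Strong Convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex mixed integer nonlinear program with zero relaxation gap is known to need a single Benders cut. This paper extends that property to positive gaps, for convex problems with $n$ binary variables whose continuous subproblems have optimal multipliers or infeasibility certificates. First, the number of cuts needed to prove optimality is bounded in terms of the radius of the set of relaxed points which improve on the integer optimum. Second, suppose that the projected objective is strongly convex with modulus $\mu$ and condition number $\kappa\in[1,\infty]$, and that the gap is at most $\rho\mu$. The worst-case number of cuts is shown to be $\Theta(1+n\rho)$ for $0\le\rho\le1$, and

$$\Theta\big(n\,\min\{n,\sqrt{\kappa n}\}^{\lceil\rho\rceil-1}\big)$$

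for each fixed $\rho>1$. The cuts may come from subproblems in which the binary variables are relaxed. Cuts generated only at binary points can be needed in superpolynomial numbers. A modified algorithm, which is given $\mu$ and $\kappa$ but not the gap or the optimal solution, terminates within the above order of iterations.

## 1. Introduction

Many design and planning models lead to mixed integer nonlinear programming (MINLP) problems of the form

$$\min_{x,y}\ f(x,y)\quad\text{subject to}\quad G(x,y)\le0,\quad x\in X,\quad y\in\{0,1\}^n \tag{1}$$

where $X$, $f$ and the components of $G$ are convex. Replacing $\{0,1\}^n$ by the cube $Q=[0,1]^n$ gives the *relaxation* of (1). We denote the two optimal values by $f^*$ and $f_R$, and call $\Delta=f^*-f_R$ the *gap*.

Benders (1962) solved linear problems of this type by accumulating dual information, in the form of cuts, in a master problem in the $y$-space. Geoffrion (1972) carried the method over to convex subproblems, which gave generalized Benders decomposition (GBD). Magnanti and Wong (1981) proved that one cut suffices for the convex hull formulation of a mixed integer linear program (MILP). Sahinidis and Grossmann (1990, Theorem 6) proved that one cut suffices for every convex MINLP with $\Delta=0$. They suggested that tighter formulations should in general need fewer cuts, but their theorem says nothing when $\Delta>0$.

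The general bounds obtained since then do not involve the gap. Baes *et al.* (2016) and Basu *et al.* (2017) gave optimality certificates with at most $2^n$ subgradient inequalities. Hijazi *et al.* (2014) showed that outer approximation can need $2^n$ linearizations for a ball centered in the cube. Basu *et al.* (2023) proved exponential lower bounds for general first-order methods.

The closest results which do use the gap concern branch and bound. Dey *et al.* (2023) bounded the tree size for a binary linear program by counting the binary points whose reduced cost is within the gap, and Borst *et al.* (2023) followed this route for Gaussian data. Hendrych *et al.* (2022) used strong convexity to tighten the bounds at the nodes. We are not aware of earlier matching bounds on the number of Benders cuts in terms of a positive gap.

Section 2 defines the cuts and the quantity to be bounded. Section 3 gives a bound which needs no curvature and contains the one-cut theorem as a special case. Section 4 presents the main result, which determines the worst case for strongly convex problems at every fixed ratio of gap to curvature. Section 5 shows how the cuts can be generated. The proofs are in the appendices.

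## 2. Derivation of Benders Cuts over Polytopes

The *projected objective* of (1) is the convex function

$$v(y)=\inf\{f(x,y):\ G(x,y)\le0,\ x\in X\},\qquad y\in Q,$$

which equals $+\infty$ when no $x$ is feasible. For $u\ge0$ and $\lambda\ge0$, Geoffrion's optimality and feasibility cuts are

$$\eta\ \ge\ L_u(y):=\inf_{x\in X}\,[f(x,y)+u^TG(x,y)],\qquad 0\ \ge\ \bar L_\lambda(y):=\inf_{x\in X}\lambda^TG(x,y). \tag{2}$$

The *master problem* minimizes $\eta$ over binary $y$, subject to finitely many of these cuts. By weak duality its value is at most $f^*$.

An optimality cut *settles* a binary point $y$ if $L_u(y)\ge f^*$. A feasibility cut settles $y$ if $\bar L_\lambda(y)>0$. The master problem has value $f^*$ exactly when every binary point is settled. **We denote by $N$ the smallest number of cuts which achieves this.**

For a nonempty polytope $C\subseteq Q$, the *subproblem over $C$* is (1) with $y\in C$ in place of $y\in\{0,1\}^n$. Its value is $v(C)=\inf_{y\in C}v(y)$. Classical GBD takes $C$ to be a single binary point. The use of cuts from fractional points goes back at least to McDaniel and Devine (1977). The following is assumed throughout.

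**Assumption 1 (Duality):** Problem (1) is feasible, $X$ is convex, and $f$ and $G$ are convex on $X\times Q$. For each nonempty polytope $C\subseteq Q$, one of the following holds:

(i) The subproblem over $C$ has an optimal solution and a multiplier vector $u\ge0$ with $\inf_C L_u=v(C)$.

(ii) The subproblem is infeasible, and some $\lambda\ge0$ gives $\bar L_\lambda>0$ on $C$.

This holds for feasible linear and convex quadratic programs with linear constraints and a bounded relaxation. It also holds for convex problems in which $X$ is compact, $f$ and $G$ are continuous, and each $y\in Q$ admits an $x\in X$ with $G(x,y)<0$.

If $v(C)\ge f^*$, the cut from the subproblem over $C$ settles all binary points of $C$. This gives:

**Lemma 1:** If $m$ polytopes $C\subseteq Q$ with $v(C)\ge f^*$ cover $\{0,1\}^n$, then $N\le m$.

When $\Delta=0$ the single polytope $Q$ qualifies, and we recover the result of Sahinidis and Grossmann. As in their proof, the multiplier is one which is optimal for the relaxation.

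All our examples have the form

$$\min\ \varphi(x)\quad\text{subject to}\quad x-y\le0,\quad y-x\le0,\quad x\in\mathbb R^n,\quad y\in\{0,1\}^n, \tag{3}$$

with $\varphi$ finite and convex. Here $v=\varphi$ on $Q$ and Assumption 1 holds. Feasibility cuts settle no point, and every finite $L_u$ is an affine underestimator of $v$. Consequently:

$$\text{if one cut for (3) settles a set } S, \text{ then } v\ge f^* \text{ on the convex hull of } S. \tag{4}$$

## 3. Application to Convex Integer Programs

The size of a positive gap cannot by itself control $N$. Multiplying $f$ by a small positive constant reduces $\Delta$ and leaves $N$ unchanged. A measure of tightness which does not depend on this scaling is the radius of the *improving set*

$$K=\{y\in Q:\ v(y)<f^*\}.$$

This set is empty exactly when $\Delta=0$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $|y|=\mathbf 1^Ty$, and $H$ for the binary entropy function in bits. For $M\ge1$, let $\Phi_M$ be the linear interpolation of the powers of $M$:

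$$\Phi_M(k+\delta)=(1-\delta)M^k+\delta M^{k+1}\qquad(k=0,1,\dots;\ 0\le\delta<1),$$

with $\Phi_M(r)=1$ for $r\le0$. Also let $\nu(r)=\max\{0,\lceil4r\rceil\}$ and $D(r)=32\cdot21^{\nu(r)}$.

**Theorem 1 (Radius Bound):** Under Assumption 1, suppose that $K\subseteq\{y:\|y-c\|^2<\rho\}$ for some $c\in Q$ and $\rho\ge0$.

(a) If $\rho=0$, then $N=1$. If $\rho\le1/16$, then $N\le2+32n\rho$. In all cases $N\le D(\rho)\Phi_n(\rho)$.

(b) If $\rho\le n/4$, and $p\in[0,1/2]$ solves $p(1-p)=\rho/n$, then $N\le1+n\,2^{nH(p)}$.

(c) Let $0\le\rho\le n/4$ and $k=\lfloor\rho\rfloor$. Some problem satisfying the hypothesis has $N\ge\Phi_n(\rho)/(2(k+1)^{k+1})$, and some such problem has $N\ge2^{nH(p)}/(3n(n+1))$.

The proof is given in Appendix A. By (c), bound (a) is tight up to a constant factor when $\rho$ is bounded. Bound (b) is tight up to a factor $O(n^3)$ over the whole range from one cut to $2^n$ cuts. Any growth condition converts these into bounds in terms of the gap:

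**Corollary 1.1:** If $v(y)\ge f_R+\sigma\|y-c\|^\theta$ on $Q$, with $c\in Q$ and $\sigma,\theta>0$, then (a) and (b) hold with $\rho=(\Delta/\sigma)^{2/\theta}$.

For example, an MILP whose relaxation has a unique optimal $y$ satisfies this condition with $\theta=1$ and some $\sigma>0$, because $v$ is polyhedral.

## 4. Application to Strongly Convex Problems

We now measure the gap against the curvature of $v$.

**Assumption 2 (Curvature $\mu>0$, Condition Number $1\le\kappa\le\infty$):** The function $v(y)-\mu\|y\|^2$ is convex on $Q$. If $\kappa<\infty$, then $v$ is also finite and differentiable on $Q$, and for all $y,z\in Q$,

$$\mu\|y-z\|^2\ \le\ v(y)-v(z)-\nabla v(z)^T(y-z)\ \le\ \kappa\mu\|y-z\|^2. \tag{5}$$

The case $\kappa=\infty$ allows nondifferentiable $v$ and infeasible subproblems. It applies whenever $f(x,y)-\mu\|y\|^2$ is convex.

From now on, $c$ denotes the minimizer of $v$ on $Q$. For $0<\theta<1$, strong convexity gives

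$$v(c)\le v(c+\theta(y-c))\le(1-\theta)v(c)+\theta v(y)-\mu\theta(1-\theta)\|y-c\|^2.$$

Rearranging and letting $\theta\to0$, we obtain

$$v(y)\ge f_R+\mu\|y-c\|^2. \tag{6}$$

If $\Delta\le\rho\mu$ with $\rho$ fixed, Theorem 1 therefore gives $N=O(n^{\lceil\rho\rceil})$. When $\kappa$ is small compared with $n$ and $\rho>1$, far fewer cuts suffice. Define

$$b=\min\{n,\sqrt{\kappa n}\},\qquad \Psi(r)=\begin{cases}1+(n-1)r,&0\le r\le1,\\ n\,\Phi_b(r-1),&r\ge1.\end{cases}$$

**Theorem 2 (Covering):** There is a nondecreasing function $B(r)$, independent of the problem and of $n$, $\mu$ and $\kappa$, with the following property. Under Assumptions 1 and 2, for each $r\ge0$ the binary points can be covered by a family $\mathcal C_r$ of at most $B(r)\Psi(r)$ polytopes in $Q$. Each $C\in\mathcal C_r$ has an associated binary point $z_C$ such that

$$v(C)\ge\min\{f_R+\mu r,\ v(z_C)\}. \tag{7}$$

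The construction is given in Appendix B and does not use $f^*$.

To see how many cuts are necessary, consider example (3) with the quadratic objective

$$\varphi(y)=\|y-t\mathbf 1\|^2+\frac{\kappa-1}{n}\,(|y|-tn)^2,\qquad t=\sqrt{\frac{\rho}{\kappa n}}, \tag{8}$$

where $\kappa$ is finite and $\kappa t\le1/2$. Assumption 2 holds with $\mu=1$, and the relaxation has $c=t\mathbf 1$ and $f_R=0$. At a binary point with $j$ ones,

$$\varphi(y)=\rho+j(1-2\kappa t)+(\kappa-1)j^2/n\ \ge\ \rho.$$

Hence $y=0$ is optimal and $\Delta=\rho$. Although the optimum is evident, proving it with Benders cuts turns out to be as hard as in the worst case. This gives our main result.

**Theorem 3 (Worst-Case Number of Cuts):** Let $W(n,\rho,\kappa)$ be the largest value of $N$ over problems with $n$ binary variables which satisfy Assumptions 1 and 2 with $\Delta\le\rho\mu$. The following hold for all $n\ge1$ and $1\le\kappa\le\infty$.

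(a) $W(n,0,\kappa)=1$. There are absolute constants $\alpha,\beta>0$ such that, for $0\le\rho\le1$,

$$\alpha(1+n\rho)\le W(n,\rho,\kappa)\le\beta(1+n\rho).$$

(b) For each $\rho>1$ there are constants $\alpha_\rho,\beta_\rho>0$, depending only on $\rho$, such that

$$\alpha_\rho\,n\,b^{\lceil\rho\rceil-1}\le W(n,\rho,\kappa)\le\beta_\rho\,n\,b^{\lceil\rho\rceil-1},\qquad b=\min\{n,\sqrt{\kappa n}\}.$$

The proof is given in Appendix C. Two consequences are immediate.

**Corollary 3.1:** For fixed $\rho>0$, the worst case is $\Theta(n^{(\lceil\rho\rceil+1)/2})$ when $\kappa$ is bounded, and $\Theta(n^{\lceil\rho\rceil})$ when $\kappa\ge n$.

**Corollary 3.2:** Whatever the condition number, the worst case stays bounded as $n$ grows if and only if $\rho=O(1/n)$.

Theorem 3 makes the benefit of a tighter formulation precise in the worst-case sense. For fixed $\rho>1$, reducing the gap bound by $\mu$ saves a factor of order $b$, as Table 1 illustrates.

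**Table 1.** Order of the worst-case number of cuts for fixed $\rho$.

| | $\rho=0$ | $0<\rho\le1$ | $1<\rho\le2$ | $2<\rho\le3$ | $3<\rho\le4$ |
|---|---|---|---|---|---|
| $\kappa$ bounded | $1$ | $n$ | $n^{3/2}$ | $n^2$ | $n^{5/2}$ |
| $\kappa\ge n$ | $1$ | $n$ | $n^2$ | $n^3$ | $n^4$ |

**Remark 3.1:** The lower bounds concern the cuts (2) of the given formulation. They do not cover extended formulations (Hijazi *et al.*, 2014), or inequalities which need only be valid at binary points (Fang *et al.*, 2026).

## 5. Generation of the Cuts

When the gap is zero, the required cut is tight at a binary point. For a positive gap, restricting the subproblems to binary points can be very costly, even if $\kappa=1$ and $\rho$ is an arbitrarily small constant.

**Theorem 4 (Cuts at Binary Points):** Consider example (8) with $\kappa=1$ and $0<\rho\le n/4$. If every cut comes from an optimal multiplier of a subproblem at a single binary point, then at least $\frac17\,3^{\sqrt{n\rho}/4}$ cuts are needed to settle all binary points.

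We therefore modify the subproblem step of GBD. Let $n\ge4$, so that $b\ge2$, and define $r_j$ by $\Psi(r_j)=2^j$ for $j=0,1,\dots$

**Step 1.** Solve the relaxation to obtain $c$ and $f_R$. Place its cut in the master problem, and set the upper bound $\mathrm{UBD}=+\infty$.

**Step 2.** Solve the master problem, and let $(\hat y,\hat\eta)$ be any optimal solution. If $\hat\eta\ge\mathrm{UBD}$, stop.

**Step 3.** Let $r$ be the first $r_j$ with $f_R+\mu r_j>\hat\eta$, and choose $C\in\mathcal C_r$ containing $\hat y$. Solve the subproblem over $C$ and add its cut. Solve the subproblem at $z_C$, and set $\mathrm{UBD}=\min\{\mathrm{UBD},v(z_C)\}$. Go to Step 2.

**Theorem 5 (Number of Iterations):** Let Assumptions 1 and 2 hold with known $\mu$ and $\kappa$, let $n\ge4$, and put $\rho=\Delta/\mu$. The algorithm stops with an optimal solution after at most $4B(\rho+1)\Psi(\rho)$ executions of Step 3.

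Both proofs are given in Appendix D. The count in Theorem 5 is at most of the order given in Theorem 3, so its worst-case order is optimal among methods which add one cut (2) per iteration. It is not a bound on running time, since each master problem is an integer program.

## 6. Conclusions

The one-cut property of zero gap formulations has been extended to convex problems with a positive gap, under a duality assumption on the subproblems. Without curvature, the number of cuts is bounded through the radius of the improving set. With strong convexity, its worst-case order was determined for every condition number and every fixed ratio of gap to curvature, and uniformly for ratios up to one. A modified GBD algorithm attains this order when the curvature parameters are known. The constants in Theorem 3(b) depend on $\rho$, and their best dependence on $\rho$ has not been determined.

## Appendix A: Proof of Theorem 1

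Replacing $y_i$ by $1-y_i$ where necessary, we assume in Appendices A and B that $0\le c_i\le1/2$ for all $i$.

The function $\Phi_M$ is convex and nondecreasing on $\mathbb R$. It satisfies $\Phi_M(r)=M\Phi_M(r-1)$ for $r\ge1$, and $\Phi_M(r)\ge Mr$ for $0\le r\le1$.

The first lemma measures the effect of classifying binary vectors by the position of their first one.

**Lemma A1:** Let $1/2\ge c_1\ge\dots\ge c_m\ge0$, and put $d_i=\sum_{j<i}c_j^2+(1-c_i)^2$. Then $d_i\ge1/4$, and for $M\ge m\ge1$ and $r\ge1/16$,

$$\sum_{i=1}^m\Phi_M(r-d_i)\le20\,\Phi_M(r).$$

**Proof:** The first claim follows from $c_i\le1/2$. Put

$$e_i=\max\{0,1-d_i\}=\max\Big\{0,\ 2c_i-\sum_{j\le i}c_j^2\Big\}\in[0,3/4].$$

If some $e_i$ is positive, let $l$ be the last such index. Then $c_l>0$ and

$$c_l\sum_{j\le l}c_j\le\sum_{j\le l}c_j^2<2c_l,$$

so $\sum_ie_i\le2\sum_{j\le l}c_j<4$. Thus $\sum_i e_i<4$ in all cases. By monotonicity and convexity,

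$$\Phi_M(r-d_i)\le\Phi_M(r-1+e_i)\le\Phi_M(r-1)+e_i\Phi_M(r).$$

Finally, $M\Phi_M(r-1)$ equals $\Phi_M(r)$ if $r\ge1$, and equals $M\le16\Phi_M(r)$ if $1/16\le r<1$. Summing over $i$ gives the result. ■

**Lemma A2:** Let $c\in[0,1/2]^m$, $M\ge\max\{m,1\}$ and $r\in\mathbb R$. Then $\{0,1\}^m$ can be covered by at most $D(r)\Phi_M(r)$ polytopes in $[0,1]^m$, each of which is a single binary point or has squared distance at least $r$ from $c$. One polytope suffices if $r\le0$, and at most $2+32mr$ are needed if $0<r\le1/16$.

**Proof:** If $r\le0$ or $m=0$, take the whole cube. Otherwise, order the coordinates by decreasing $c_i$.

Suppose that $0<r\le1/16$. Put $\ell=\lfloor1/(16r)\rfloor\ge1/(32r)$. Divide the indices into consecutive blocks of size $\ell$, the last possibly smaller. For any set $I$ of at most $\ell$ indices, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{i\in I}(y_i-c_i)\Big|\ge\frac14\quad\Longrightarrow\quad\|y-c\|^2\ge\frac1{16\ell}\ge r. \tag{A-1}$$

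There are two cases.

- The $c_i$ sum to at most $3/4$ on the first block, and hence on every block. Take the point $0$ and the polytopes $\{\sum_{i\in I}y_i\ge1\}$, one for each block $I$.
- They sum to more than $3/4$ on the first block. Since $c_i\le1/2$, some initial segment $I$ of that block has its sum in $[1/4,3/4]$. Take $\{\sum_{i\in I}y_i=0\}$ and $\{\sum_{i\in I}y_i\ge1\}$.

By (A-1), both coverings have the required form. Their size is at most $1+\lceil m/\ell\rceil\le2+32mr\le32\Phi_M(r)$.

For $r>1/16$, use induction on $\nu(r)$. Take the point $0$. For each $i$, fix $y_1=\dots=y_{i-1}=0$ and $y_i=1$, which contributes $d_i$ to the squared distance. Cover the remaining coordinates with parameter $r-d_i$. Since $\nu(r-d_i)\le\nu(r)-1$, Lemma A1 bounds the total by

$$1+\frac{D(r)}{21}\cdot20\,\Phi_M(r)\le D(r)\Phi_M(r).\qquad■$$

**Proof of Theorem 1:**

(a) Apply Lemma A2 with $m=M=n$ and $r=\rho$. Neither a binary point nor a polytope at squared distance at least $\rho$ from $c$ meets $K$. Hence Lemma 1 applies.

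(b) Build a binary tree by fixing $y_1,y_2,\dots$ in order. Branch at a node of depth $d$ exactly when $d<n$ and $\sum_{i\le d}(y_i-c_i)^2<\rho$. The leaves define faces of $Q$ which satisfy Lemma 1. Their number is $1+\sum_{d<n}\#S_d$, where $S_d\subseteq\{0,1\}^d$ is the set of branching nodes of depth $d$.

We bound $\#S_d$ by a standard entropy argument (compare Ahlswede and Althöfer, 1994). Define $\omega$ on $[0,1/4]$ by $\omega(s(1-s))=H(s)$. With $\xi=1-2s\in(0,1)$, its derivative is

$$\frac1\xi\log_2\frac{1+\xi}{1-\xi}.$$

The power series of this expression shows that it is positive and increasing in $\xi$. Hence $\omega$ is increasing and concave.

If $S_d$ is nonempty, let $Y$ be uniform on it. Then $\sum_i\operatorname{Var}Y_i\le\mathbb E\sum_i(Y_i-c_i)^2<\rho$. Subadditivity of entropy and Jensen's inequality, with $n-d$ zero terms added, give

$$\log_2\#S_d\le\sum_{i\le d}\omega(\operatorname{Var}Y_i)\le n\,\omega(\rho/n)=nH(p).$$

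(c) For $0\le\tau\le n/2$, take (3) with $\varphi(y)=\|y\|^2+\max\{0,\tau-|y|\}$. Then $f^*=\tau$, and all binary points with $|y|\le\tau$ are optimal. Also

$$f_R=\min_{0\le s\le n}\big[s^2/n+\max\{0,\tau-s\}\big]=\tau^2/n.$$

By (6) with $\mu=1$, the hypothesis of the theorem holds whenever $\tau(1-\tau/n)\le\rho$. By (4) and strict convexity, no cut settles two optimal points.

First let $\tau=\rho=k+\delta$. Then $N\ge\binom nk$. If one cut settles $j$ distinct points having $k+1$ ones each, their average $\bar y$ satisfies

$$k+\delta\le v(\bar y)=\|\bar y\|^2\le\frac{j(k+1)+j(j-1)k}{j^2}=k+\frac1j.$$

Hence also $N\ge\delta\binom n{k+1}$. The inequality $\binom ni\ge(n/i)^i$ now gives $\Phi_n(\rho)\le2(k+1)^{k+1}N$.

Next let $\tau=\lfloor pn\rfloor$. Then $N\ge\binom n\tau\ge2^{nH(\tau/n)}/(n+1)$, by the standard binomial estimate (Cover and Thomas, 2006, Chapter 11). Since $H$ is concave, $H(0)=0$ and $0\le p-\tau/n<1/n$,

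$$nH(p)-nH(\tau/n)\le nH(p-\tau/n)\le\log_2(3n).$$

The second lower bound follows. ■

## Appendix B: Proof of Theorem 2

Scale the objective so that $\mu=1$. Call a polytope *admissible* if it satisfies (7) for some binary point $z_C$. A single binary point is admissible. By (6), so is every polytope at squared distance at least $r$ from $c$. Empty polytopes are discarded throughout.

For $r\le1$, Lemma A2 gives at most $D(r)\Phi_n(r)=D(r)\Psi(r)$ admissible polytopes. Now let $r>1$, and put

$$q=\lceil4r\rceil,\qquad m=\lceil q(r+1)b\rceil.$$

We shall find an admissible covering of size at most

$$D(r)\,24^{\nu(r)}\,n\,\Phi_m(r-1). \tag{B-1}$$

Since $\Phi_m(r-1)\le(m/b)^{\lceil r\rceil}\Phi_b(r-1)$, the theorem then follows with

$$B(r)=D(r)\,24^{\nu(r)}\big(\lceil4r\rceil(r+1)+1\big)^{\lceil r\rceil}.$$

If $m\ge n$, Lemma A2 already gives (B-1), because $\Phi_n(r)=n\Phi_n(r-1)\le n\Phi_m(r-1)$. Assume therefore that $m<n$. Then $b<n$, so $\kappa$ is finite and $b=\sqrt{\kappa n}$.

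Let $F$ be a face of $Q$, with free coordinates $J$ and all other coordinates fixed at binary values. Define its *residual* by

$$s=r-\sum_{i\notin J}(y_i-c_i)^2.$$

**Claim:** The binary points of $F$ can be covered by at most $D(r)\,24^{\nu(s)}\,(n/m)\,\Phi_m(s)$ admissible polytopes.

For $F=Q$ this is (B-1). We prove the claim by induction on $\nu(s)$. It is trivial if $J$ is empty.

If $s\le1$, apply Lemma A2 to the coordinates $J$, with parameter $s$ and $M=n$. This suffices because

$$\Phi_n(s)\le(n/m)\,\Phi_m(s)\qquad(s\le1,\ 1\le m\le n). \tag{B-2}$$

Indeed, both sides are constant for $s\le0$ and affine on $[0,1]$, and the inequality holds at $s=0$ and $s=1$.

Now let $s>1$. Let $z$ be the point of $F$ whose free coordinates are zero, and put

$$a_i=\max\{0,-\partial_iv(z)\}\quad(i\in J),\qquad h=1+\max\{0,\ v(z)-f_R-r\}.$$

Starting from $z$, increase each coordinate with $a_i>0$ to $1/b$. The resulting point lies in $Q$, so the upper inequality in (5) gives

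$$f_R\le v(z)-\frac1b\sum_{i\in J}a_i+\frac{\kappa n}{b^2}.$$

Since $\kappa n=b^2$ and $h\ge1$, it follows that

$$\sum_{i\in J}a_i\le b\,(v(z)-f_R+1)\le b\,(r+h)\le b\,(r+1)h. \tag{B-3}$$

Order $J$ by decreasing $a_i$, and divide it into consecutive blocks $J_1,J_2,\dots$ of size $m$, the last possibly smaller. This is a weighted form of the block construction familiar from Turán's problem. Every binary point of $F$ belongs to at least one of the following three classes.

*(i) Points with a one in $J_1$.* Reorder $J_1$ by decreasing $c_i$, and classify these points by the position of their first one in $J_1$. This produces faces with residuals $s-d_i$, where $d_i$ is as in Lemma A1. By induction and that lemma, the number of polytopes needed is at most

$$20\,D(r)\,24^{\nu(s)-1}\,(n/m)\,\Phi_m(s).$$

*(ii) Points with at least $q$ ones in some block.* Apply Lemma A2 to the coordinates of each block $J_l$, with parameter $s$ and $M=m$. Keep only those polytopes $P$ whose squared distance from $c_{J_l}$ is at least $s$. Only single points at smaller distance are discarded.

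A binary vector with at least $q$ ones in $J_l$ has squared distance at least $q/4\ge s$ from $c_{J_l}$, so it remains covered. The polytopes $\{y\in F:y_{J_l}\in P\}$ have squared distance at least $r$ from $c$, and are therefore admissible. Their number is at most

$$\lceil n/m\rceil D(s)\Phi_m(s)\le2D(r)\,(n/m)\,\Phi_m(s).$$

*(iii) Points which vanish on $J_1$ and have fewer than $q$ ones in every block.* For $l\ge2$, each $a_i$ with $i\in J_l$ is at most the average of $a$ over $J_{l-1}$. By (B-3), such a point satisfies

$$\sum_{i\in J}a_iy_i\le\frac qm\sum_{i\in J}a_i\le h.$$

It is therefore equal to $z$, or it lies in one of the polytopes

$$C_j=\Big\{y\in F:\ y_j=1,\ \sum_{i\in J}a_iy_i\le h\Big\},\qquad j\in J.$$

On $C_j$, the lower inequality in (5) gives

$$v(y)\ge v(z)-\sum_{i\in J}a_iy_i+\|y-z\|^2\ge v(z)-h+1=\min\{v(z),\ f_R+r\}.$$

Thus $C_j$ is admissible, with associated point $z$. Since $s>1$ implies $\Phi_m(s)\ge m$, this class uses at most $n+1\le2(n/m)\Phi_m(s)$ polytopes.

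The three counts sum to at most $(20+2+2)\,D(r)\,24^{\nu(s)-1}(n/m)\Phi_m(s)$. This proves the claim. ■

## Appendix C: Proof of Theorem 3

**Upper bounds.** Take $r=\rho$ in Theorem 2. Both terms of the minimum in (7) are at least $f^*$, so Lemma 1 gives $N\le B(\rho)\Psi(\rho)$. This is at most $B(1)(1+n\rho)$ for $\rho\le1$, and at most $B(\rho)\,n\,b^{\lceil\rho\rceil-1}$ for $\rho>1$. For $\rho=0$, Theorem 1 gives $N=1$.

**Lower bounds.** Let $\rho>0$, and put

$$k=\lceil\rho\rceil-1,\qquad\varepsilon=\tfrac14\big(1-\sqrt{k/\rho}\,\big)\in(0,\tfrac14],\qquad\gamma=\frac{\varepsilon}{k+2}.$$

**Lemma C1:** Suppose that $1\le\kappa<\infty$ and $w:=\sqrt{\rho n/\kappa}\ge4/\gamma^2$. Then example (8) has

$$N>N_0:=\frac{\gamma^{2k+4}}{12}\,\rho n\,(\rho\kappa n)^{k/2}.$$

The proof draws a sparse random binary point and then removes a few of its ones, so that no cut settles it. This adapts the deletion method used by Spencer (1972) for hypergraphs. The additional difficulty is that cuts have coefficients of both signs, so a deletion can also increase the value of a cut.

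**Proof:** We have $w=tn$ and $\kappa wt=\rho$. Since $w\ge64(k+2)^2\ge2\rho$, the condition $\kappa t\le1/2$ of the example holds, and $f^*=\rho$. Put

$$\zeta=\frac t{\rho\gamma^2}=\frac1{\kappa w\gamma^2}\le\frac14,\qquad\text{so that}\qquad N_0=\frac{\gamma^2w}{12\,\zeta^{k+1}}.$$

Consider any collection of at most $N_0$ cuts. Cuts which settle no point may be ignored.

*Step 1: Normalization.* Write $v(y)=(y-c)^TP(y-c)$, where $c=t\mathbf 1$ and $P=I+(\kappa-1)\mathbf 1\mathbf 1^T/n$. Let $S$ be the set settled by one cut, and let $y^0$ minimize $v$ on the convex hull of $S$. By (4), $v(y^0)\ge\rho$.

Put $a=P(y^0-c)/v(y^0)$. The optimality condition at $y^0$ gives $a^T(y-c)\ge1$ on $S$. Decompose $a=p+\sigma\mathbf 1$ with $\mathbf 1^Tp=0$. Then

$$\|p\|^2+\sigma^2n/\kappa=a^TP^{-1}a=1/v(y^0)\le1/\rho.$$

Hence $\|p\|^2\le1/\rho$ and $-1/w\le\sigma\le1/w$, and every point settled by the cut satisfies

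$$p^Ty+\sigma(|y|-w)\ge1. \tag{C-1}$$

Call an index $i$ *large* for this cut if $p_i>\gamma$. There are at most $1/(\rho\gamma^2)$ large indices.

Let $\tilde p$ be obtained from $p$ by setting to zero all entries outside $[-1/(\varepsilon w),\gamma]$. Since $\mathbf 1^Tp=0$,

$$t\sum_i\tilde p_i\ \le\ t\sum_{i:\ p_i<-1/(\varepsilon w)}(-p_i)\ \le\ t\,\varepsilon w\|p\|^2\ \le\ \varepsilon/\kappa\ \le\ \varepsilon. \tag{C-2}$$

*Step 2: A random point.* Let $Y_1,\dots,Y_n$ be independent binary variables, each equal to one with probability $t$. We show that the following three events hold together with positive probability.

(E1) *The number of ones of $Y$ differs from $w$ by at most $\varepsilon w/2$.* This number has mean $w$ and variance at most $w$. By Chebyshev's inequality, the event fails with probability at most $4/(\varepsilon^2w)\le\gamma^2/\varepsilon^2\le1/4$.

(E2) *There are at most $\varepsilon^2w$ bad sets.* Here a *bad set* consists of $k+1$ indices which are all large for the same cut and on which $Y$ equals one. The expected number of bad sets is at most

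$$N_0\Big(\frac t{\rho\gamma^2}\Big)^{k+1}=\frac{\gamma^2w}{12}\le\frac{\varepsilon^2w}{48}.$$

By Markov's inequality, the event fails with probability at most $1/48$.

(E3) *For every cut, $\tilde p^TY<2\varepsilon$.* We use the exponential moment estimate of Bennett (1962). Let $\theta=\gamma^{-1}\ln(1/\zeta)>0$. Since $(e^x-1-x)/x^2$ is increasing on $\mathbb R$,

$$e^{\theta s}-1\le\theta s+\frac{s^2}{\zeta\gamma^2}\qquad\text{for all }s\le\gamma.$$

Using (C-2) and $t\|\tilde p\|^2\le t/\rho=\zeta\gamma^2$, we obtain

$$\mathbb E\exp(\theta\tilde p^TY)\le\exp\Big(t\sum_i(e^{\theta\tilde p_i}-1)\Big)\le\exp(\theta\varepsilon+1).$$

Therefore $\Pr(\tilde p^TY\ge2\varepsilon)\le\exp(1-\theta\varepsilon)\le3\zeta^{k+2}$. Summing over the cuts, the event fails with probability at most $3N_0\zeta^{k+2}=1/(4\kappa)\le1/4$.

The three failure probabilities sum to less than one. Fix an outcome $Y$ which satisfies (E1)–(E3).

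*Step 3: Deletion.* Choose one index from each bad set, and change these coordinates of $Y$ to zero. Call the resulting point $y$. At most $\varepsilon^2w$ ones have been removed. For every cut, the left side of (C-1) splits into four parts:

- At most $k$ large indices have $y_i=1$. They contribute at most $\sqrt k\,\|p\|\le\sqrt{k/\rho}$.
- The entries of $p$ below $-1/(\varepsilon w)$ contribute at most zero.
- The other entries contribute $\tilde p^Ty\le\tilde p^TY+\varepsilon^2w/(\varepsilon w)<3\varepsilon$.
- Finally, $\sigma(|y|-w)\le\varepsilon/2+\varepsilon^2\le\varepsilon$.

The total is less than $\sqrt{k/\rho}+4\varepsilon=1$. Hence no cut in the collection settles $y$. ■

It remains to remove the restriction on $w$. Put $g=\gamma^4/16$, so that the restriction reads $\kappa\le g\rho n$.

Suppose that $g\rho n\ge1$. Apply Lemma C1 with $\kappa'=\min\{\kappa,g\rho n\}$ in place of $\kappa$. The resulting example also satisfies Assumption 2 for $\kappa$, and $\sqrt{\kappa'n}\ge\min\{1,\sqrt{g\rho}\}\,b$. Thus

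$$W(n,\rho,\kappa)\ge\frac{\gamma^{2k+4}}{12}\,\rho^{1+k/2}\min\{1,g\rho\}^{k/2}\;n\,b^k.$$

For $\rho>1$ this proves (b). For $\rho\le1$ we have $k=0$ and $\gamma=1/8$, and together with $W\ge1$ it proves (a).

Suppose instead that $g\rho n<1$. Then $1+n\rho\le1+1/g$ and $nb^k\le(g\rho)^{-k-1}$. Both lower bounds follow from $W\ge1$ after reducing the constants. ■

## Appendix D: Proofs of Theorems 4 and 5

**Proof of Theorem 4:** Here $v(y)=\|y-t\mathbf 1\|^2$ with $t=\sqrt{\rho/n}$. The cut generated at a binary point $z$ is the tangent plane

$$\eta\ge v(y)-\|y-z\|^2.$$

For binary $y$ we have $v(y)=\rho+(1-2t)|y|$ and $\|y-z\|^2=|y|+|z|-2z^Ty$. Hence this cut settles $y$ exactly when

$$2z^Ty-|z|\ge2t|y|.$$

Let $Y$ have independent binary coordinates, each equal to one with probability $1/4$. Markov's inequality applied to $n-|Y|$ gives $\Pr(|Y|\ge n/8)\ge1/7$. Moreover,

$$\mathbb E\,3^{\,2z^TY-|z|}=\Big(\frac14\cdot3+\frac34\cdot\frac13\Big)^{|z|}=1.$$

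By Markov's inequality again, the probability that $|Y|\ge n/8$ and that this cut settles $Y$ is at most $3^{-tn/4}$. At least $\frac17\,3^{tn/4}$ cuts are therefore needed, and $tn=\sqrt{n\rho}$. ■

**Proof of Theorem 5:** Every master problem satisfies $f_R\le\hat\eta\le f^*\le\mathrm{UBD}$. Hence the best solution found is optimal when the algorithm stops.

No pair $(r,C)$ is selected twice. If the subproblem over $C$ was infeasible, its cut excludes all points of $C$ from later master problems. Otherwise, by (7), a later master solution with $\hat y\in C$ satisfies

$$\hat\eta\ge v(C)\ge\min\{f_R+\mu r,\ \mathrm{UBD}\}.$$

The algorithm then either stops or selects a larger $r$.

Let $J$ be the first index with $r_J>\rho$. Since $r_0=0$, we have $J\ge1$. Since $\hat\eta\le f_R+\mu\rho$, no index beyond $J$ is used. Furthermore,

$$2^J=2\Psi(r_{J-1})\le2\Psi(\rho)\le b\,\Psi(\rho)\le\Psi(\rho+1).$$

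The last step is an equality for $\rho\ge1$, and it follows from (B-2) with $m=b$ for $\rho<1$. As $\Psi$ is strictly increasing, $r_J\le\rho+1$. By Theorem 2, the number of executions of Step 3 is at most

$$\sum_{j=0}^{J}B(r_j)\,2^j\le B(\rho+1)\,2^{J+1}\le4B(\rho+1)\Psi(\rho).\qquad■$$
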